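# Riesz distributions and a Kac–Bernstein–Lukacs theorem for overlapping densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be independent random vectors in $\mathbb R^d$ whose laws have densities and are not mutually singular. We determine when there exists a measurable map $g$, with values in the invertible matrices, such that $g(X+Y)(X-Y)$ is independent of $X+Y$. No cone, smoothness or moment condition is assumed. Up to an affine map, the solutions are products of three factors. The first is a Riesz distribution on a homogeneous convex domain, together with a conditionally Gaussian vector. The second is Gaussian, and the third is an exponential distribution truncated to a cube. As a step in the proof, we determine the open convex sets without lines whose Macbeath regions are all affinely equivalent.

*Key words:* Homogeneous cone; homogeneous convex domain; generalized power; Riesz distribution; Kac–Bernstein theorem; Lukacs theorem; Macbeath region.

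## 1 Introduction

Two classical theorems recognize the laws of independent variables $X$ and $Y$ from what is independent of their sum. According to Kac (1939) and Bernstein (1941), if $X-Y$ is independent of $X+Y$, then the variables are Gaussian (see Ghurye and Olkin (1962) for vectors). According to Lukacs (1955), if they are positive and non-degenerate and $(X-Y)/(X+Y)$ is independent of $X+Y$, then they are gamma distributed.

The second theorem has accompanied each extension of the Wishart distribution. Olkin and Rubin (1962) carried it to positive matrices, and Casalis and Letac (1996) to symmetric cones. They form the quotient with a division algorithm, that is, a family of automorphisms $g(s)$ of the cone such that $g(s)s$ is constant, and they assume that its law is invariant under rotations. Bobecka and Wesołowski (2002) replaced invariance by smoothness of the densities, for the square root algorithm. Hassairi, Lajmi and Zine (2008) found that the Cholesky algorithm leads to the larger class of Riesz distributions. Riesz families on homogeneous cones are studied by Andersson and Wojnar (2004) and by Boutouria and Hassairi (2009), and characterizations in this setting are due to Boutouria (2005) and to Boutouria, Hassairi and Massam (2011).

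Two further works are particularly close to ours. Kołodziejek (2016) treated positive continuous densities on a symmetric cone, for any differentiable homogeneous division algorithm. He asked whether some algorithm could lead to laws other than the Riesz distributions. Letac and Wesołowski (2011) did not prescribe the cone, and derived a Jordan algebra from linear and quadratic regression conditions.

In the present paper we start from the property which the two classical theorems have in common: *the difference becomes independent of the sum after some invertible linear map depending on the sum*. We ask nothing of this map except measurability. It need not be constant, nor preserve a cone, nor send the sum to a fixed vector. We classify the solutions in every dimension, under the assumption that $X$ and $Y$ have densities which *overlap*, meaning that their product is not zero almost everywhere. This covers every pair of independent copies of a vector with a density. We do not treat singular laws, which some of the results above allow.

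The property turns out to produce Vinberg's homogeneous domains, their triangular groups and their generalized powers. The only other ingredients are Gaussian vectors and cubes. We first show that the densities are smooth on a common convex support. We then prove that they are Gaussian along the lines contained in this support. Finally, we determine the supports without lines and the densities which they carry.

## 2 Homogeneous domains and Riesz distributions

This section fixes the notation and introduces the distributions which occur in the classification. All vector spaces are Euclidean and finite dimensional, and dimension zero is allowed. The adjoint of $w$ is $w^*$, and $n(z;b,\Sigma)$ is the Gaussian density with mean $b$ and covariance $\Sigma$.

A *homogeneous domain* is an open convex set $\Omega$ without lines, in a space $E$, on which the group $\mathrm{Aut}(\Omega)$ of affine automorphisms is transitive. The stabilizer of a point $o$ is compact, because it preserves the bounded set $\Omega\cap(2o-\Omega)$. We regard affine maps of $E$ as linear maps of $\mathbb R\times E$. A linear group is *triangular* if it consists of triangular matrices in some real basis. We will use two results of Vinberg.

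**(V1)** A homogeneous domain of positive dimension is affinely equivalent to
$$\{(x,y)\in E_0\times E_1:\ y-Q(x)\in C\},$$
where $C$ is an open convex cone without lines and $Q$ is a quadratic map with $Q(x)\in\overline C\setminus\{0\}$ for $x\ne0$. See Vinberg (1963, Chapter II) or Shima (2007, Chapter 10).

**(V2)** The identity component of a real algebraic linear group is a product $TK$, where $T$ is a connected triangular subgroup and $K$ is a compact subgroup. See Vinberg (1961; 1963, Chapter I).

**Definition 2.1** Let $T\subset\mathrm{Aut}(\Omega)$ be connected, triangular and simply transitive. A *generalized power* for $T$ is a smooth function $\Delta>0$ on $\Omega$ such that $\Delta\circ t$ is proportional to $\Delta$ for every $t\in T$. A *Riesz distribution* for $T$ is a probability with a density of the form $\Delta(x)e^{-\langle\theta,x\rangle}\mathbf 1_\Omega(x)$.

When $\Omega$ is a cone, the generalized powers are the multiples of the functions $\Delta_\chi$ of Boutouria and Hassairi (2009), and we obtain the members of the absolutely continuous Riesz exponential families. In general, $\Omega$ is the section $\lambda=1$ of the homogeneous cone $\{(\lambda,\lambda x):\lambda>0,\ x\in\Omega\}$, and $\Delta$ is the restriction of a generalized power of that cone.

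**Definition 2.2** A *covariance map* for $T$ is an affine map $\Sigma$ from $\Omega$ into the positive definite operators of a space $N$ such that, for each $t\in T$, there is $c\in GL(N)$ with $\Sigma\circ t=c\,\Sigma\, c^*$. The *normal-Riesz distribution* $NR(\Delta,\theta,\Sigma)$ is the probability on $\Omega\times N$ with density
$$\Delta(x)\,e^{-\langle\theta,x\rangle}\,n(z;0,\Sigma(x)).$$

**Example 2.1** Let $\Gamma$ be a gamma variable with scale one, and let $Z$ be an independent standard Gaussian variable. Then $(Z,\Gamma+Z^2/2)$ has a Riesz distribution on the interior of a parabola. The vector $(\Gamma,\sqrt\Gamma Z)$ has a normal-Riesz distribution, with $\Omega=(0,\infty)$ and $\Sigma(x)=x$. More generally, $\Sigma(x)=x$ is a covariance map on the cone of positive definite matrices.

## 3 The characterization

We now state the main result. Throughout, $V$ is a space of dimension $d$.

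**Theorem 3.1** *Let $X$ and $Y$ be independent random vectors in $V$ with overlapping densities. The following are equivalent.*

*i) There is a Borel map $g:V\to GL(V)$ such that $g(X+Y)(X-Y)$ is independent of $X+Y$.*

*ii) There is an affine isomorphism of $V$ onto a product $E\times N\times\mathbb R^k\times\mathbb R^l$ under which $X=(X_1,X_2,X_3,X_4)$ and $Y=(Y_1,Y_2,Y_3,Y_4)$ have the following form. The three blocks $(X_1,X_2)$, $X_3$, $X_4$ are independent, the same holds for $Y$, and:*

- *$(X_1,X_2)\sim NR(\Delta,\theta,\Sigma)$ and $(Y_1,Y_2)\sim NR(\Delta',\theta,\Sigma)$, for the same homogeneous domain $\Omega\subset E$ and the same group $T$;*
- *$X_3$ and $Y_3$ are Gaussian with the same covariance;*
- *$X_4$ and $Y_4$ have the same density, proportional to $e^{-\langle\theta',x\rangle}$ on $(-1,1)^l$.*

*Any of the four spaces may be zero.*

The proof rests on five propositions, which we establish first.

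### 3.1 Regular pairs

**Definition 3.1** A pair of probability densities $(f,h)=(e^\phi,e^\psi)$ is *regular* if both are smooth and positive on an open convex set $A$, both vanish outside $A$, and there are a set $R$ and a function $\varrho$ on $R$ with the following property. For every $m\in A$, some invertible affine map $a(v)=m+wv$ satisfies
$$a(R)=A\cap(2m-A),\tag{3.1}$$
$$\phi(a(v))+\psi(a(-v))=\phi(m)+\psi(m)+\varrho(v),\qquad v\in R.\tag{3.2}$$
Such a map is called a *frame* at $m$.

The first lemma is a form of the convergence of types theorem.

**Lemma 3.2** *Let $\rho$ and $Q_m$ be absolutely continuous probabilities on $V$, with $Q_m$ weakly continuous in $m$ on an open set $A$. Suppose that $Q_m$ is a linear image of $\rho$ for a dense set of $m$. Then this holds for all $m\in A$, and $\{(m,w):w\rho=Q_m\}$ is a principal bundle over $A$ under the compact group $K=\{w:w\rho=\rho\}$.*

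**Proof** Suppose that $w_j\rho$ tends to an absolutely continuous probability. The sequence $(w_j)$ is bounded, since otherwise a limit point of $w_j/\|w_j\|$ would vanish $\rho$-almost everywhere. Its limit points are invertible, since the limit law charges no hyperplane. This gives the first assertion, the compactness of $K$, and the continuity of $m\mapsto wK\in GL(V)/K$. We then pull back the bundle $GL(V)\to GL(V)/K$. $\square$

For a regular pair, we apply the lemma to the laws with densities proportional to
$$F_m(v)=\sqrt{f(m+v)h(m-v)}.$$
The map $m\mapsto F_m$ is continuous into $L^1(V)$, because $\sqrt f,\sqrt h\in L^2(V)$. Since $A$ is contractible, the bundle of frames is trivial.

We may take any point of $A$ as origin and, replacing $R$ and $\varrho$ by linear images, suppose that the identity is a frame. We will do so without further mention. We denote by $\mathcal F$ the connected component of the identity in the set of frames. If $K^0$ is the identity component of $K$, then
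$$\mathcal F\simeq A\times K^0\quad\text{as a bundle over }A.\tag{3.3}$$

In the next lemma, $\xi F$ is the derivative of $F$ along the vector field $\xi$ in the sense of distributions, and $e^\xi$ is the flow of $\xi$ at time one.

**Lemma 3.3** *Let $F$ be locally integrable on an open set $O\subset V$, and let $G$ be the linear or the affine group of $V$. Let $\mathfrak g$ be the Lie algebra of those fields $\xi$ of $G$ for which $\xi F$ is constant on $O$, and let $\mathfrak m$ be a linear complement. There are test functions $\chi_i$ on $O$, with integral zero, such that*
$$\zeta\mapsto\Big(\int\chi_i\,(F\circ e^\zeta)\Big)_i$$
*is a local diffeomorphism at $0\in\mathfrak m$. Moreover, let $O_1$ be open and relatively compact in $O$. Every $b\in G$ close enough to the identity is $e^\xi e^\zeta$, with small $\xi\in\mathfrak g$ and $\zeta\in\mathfrak m$, and $F\circ b-F\circ e^\zeta$ is constant almost everywhere on $O_1$.*

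**Proof** The map $\zeta\mapsto\zeta F$, taken modulo constants, is injective on $\mathfrak m$. Hence $\dim\mathfrak m$ suitable test functions of integral zero turn it into a linear isomorphism. This isomorphism is the differential of the displayed map, which is smooth by a change of variables. The factorization of $b$ follows from the inverse function theorem. The last assertion follows by integrating $\xi F$ along the flow. $\square$

**Proposition 3.4** *Under the assumptions of Theorem 3.1, condition i) holds if and only if $X$ and $Y$ have a regular pair of densities.*

**Proof** Put $M=(X+Y)/2$ and $D=(X-Y)/2$. Their joint density is $2^df(m+v)h(m-v)$.

$(\Leftarrow)$ Choose frames $m+w(m)v$ depending continuously on $m$. Then $w(M)^{-1}D$ is independent of $M$, with density proportional to $e^\varrho$.

$(\Rightarrow)$ Put $w(m)=g(2m)^{-1}$, and let $r$ be the density of $w(M)^{-1}D$. The set $A=\{m:F_m\ne0\text{ in }L^1\}$ is open. For almost every $m\in A$, $F_m$ is proportional to $\sqrt r\circ w(m)^{-1}$. By Lemma 3.2, for *every* $m\in A$ there is a map $a(v)=m+wv$, which can be chosen locally continuous in $m$, such that
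$$f(a(v))\,h(a(-v))=e^{\gamma(m)}r(v)\quad\text{for almost all }v.\tag{3.4}$$
Integrating square roots shows that $\gamma$ is continuous.

Let $A_f$, $A_h$ and $R$ be the sets of Lebesgue density points of $\{f>0\}$, $\{h>0\}$ and $\{r>0\}$. Then
$$\tfrac12(A_f+A_h)\subset A,\qquad a(R)=A_f\cap(2m-A_h).$$
By the overlap assumption, $A_f\cap A_h$ contains a point. Taking this point for $m$ gives $0\in R$, and therefore $A\subset A_f\cap A_h$. Thus $A$ is open and midpoint convex, hence convex. If $x\in A_f\cup A_h$, then $(x+A)/2\subset A$, and iteration gives $x\in\overline A$. Consequently $f$ and $h$ are positive almost everywhere on $A$ and zero almost everywhere outside. Hence $A_f=A_h=A$, which proves (3.1).

Set $\phi=\log f$, $\psi=\log h$ and $\varrho=\log r$. If $\phi$ and $\psi$ are approximately continuous at $m$, then $\phi(m)+\psi(m)-\gamma(m)$ is the approximate limit of $\varrho$ at $0$. So $\phi+\psi$ agrees almost everywhere with a continuous function. Since $e^\phi$ and $e^\psi$ are integrable, it follows that $\phi$ and $\psi$ are locally integrable on $A$, and $\varrho$ is locally integrable on $R$.

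Fix $m_0\in A$, and arrange that $w(m_0)$ is the identity. Apply Lemma 3.3 to $\varrho$ and $b=w(m)^{-1}$, with $O_1$ containing $0$ and the supports of the $\chi_i$. For $m$ near $m_0$, we get
$$\phi(m+v)+\psi(m-v)=\gamma_1(m)+\varrho(e^{\zeta(m)}v)\quad\text{for almost all }v\in O_1.$$
The integral of the left side against a test function is smooth in $m$. Hence $\zeta$ is smooth, and then so is $\gamma_1$.

We finish by the usual averaging argument (see Járai (2005)). For almost all $(x,m)$ near $(m_0,m_0)$,
$$\phi(x)=\gamma_1(m)+\varrho\big(e^{\zeta(m)}(x-m)\big)-\psi(2m-x).$$
The arguments of $\varrho$ and $\psi$ are local diffeomorphisms in $m$, depending smoothly on $x$. Integrating against a test function in $m$ and changing variables, we find a smooth version of $\phi$. The same applies to $\psi$, and then to $\varrho$. Now (3.4) holds everywhere on $R$, and normalizing $\varrho(0)=0$ gives (3.2). $\square$

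### 3.2 Densities positive on the whole space

We will need the theorem of Jörgens (1954), Calabi (1958) and Pogorelov (1972): a smooth convex function on $\mathbb R^d$ whose Hessian determinant is a positive constant is a quadratic polynomial.

**Proposition 3.5** *If $(f,h)$ is regular and $A=V$, then $f$ and $h$ are Gaussian with the same covariance.*

**Proof** In the first four steps we suppose that $f=h$. Let $\mathcal S$ be the class of all densities $f$ on $V$ such that $(f,f)$ is regular with the given $\varrho$. It is stable under affine changes of variable and under exponential tilting. The positive constants $c,C$ depend only on $\varrho$, and $c_s,C_s$ also depend on $s$. We write $w(m)$ for the linear part of a frame at $m$, chosen continuously, and $\delta(m)=|\det w(m)|$.

*Step 1: local bounds.* The Cauchy–Schwarz inequality and the formula for the density of $(M,D)$ give
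$$f(m)\delta(m)\int e^{\varrho/2}=\int F_m\le1,\qquad 2^d\int f^2\delta\ \int e^\varrho=1.\tag{3.5}$$
Thus $f\delta\le C$ everywhere, and $f(m_0)\delta(m_0)\ge c$ at some point $m_0$. Use a frame at $m_0$ as a coordinate system. Then $f(v)f(-v)\ge ce^{\varrho(v)}$, so that $\int_{|v|\le s}1/f\le C_s$.

Let $|m|\le s$. By Markov's inequality, $F_m\ge c_s$ on at least half of the unit ball. Let $\rho$ be the law with density proportional to $e^{\varrho/2}$. Then $w(m)\rho$ has density $F_m/\int F_m\ge c_s$ on that half. Such laws can neither escape to infinity nor concentrate near a hyperplane. As in Lemma 3.2, $w(m)$ stays in a compact subset of $GL(V)$. With (3.5), this gives
$$\|w(m)^{\pm1}\|\le C_s,\qquad f(m)\ge c_s\qquad(|m|\le s).\tag{3.6}$$

*Step 2: exponential tails.* We use a squaring argument in the manner of Fernique (1970). Let $x$ and $y$ be the projections of $X$ and $Y$ on a unit vector, and put $p(t)=P(|x|>t)$. We can write
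$$x=\mu+\sigma Z,\qquad y=\mu-\sigma Z.$$
Here $\mu$ and $\sigma>0$ are functions of $M$. Given $M$, the variable $Z$ is the projection on a unit vector of a vector with density proportional to $e^\varrho$.

By (3.6), $P(|y|\le1)\ge c$. If $|y|\le1$ and $|x|>t>1$, then $|Z-\mu/\sigma|\le2|Z|/(t-1)$. Since $e^\varrho$ is integrable, the conditional probability of this event tends to zero uniformly as $t\to\infty$. By independence, $p(t)\to0$ at a rate depending only on $\varrho$.

Let $0<\varepsilon\le1/2$. Given $M$, the event $\min(|x|,|y|)\ge(1-\varepsilon)|\mu|$ has probability at least $c\varepsilon$. Indeed, it contains $\{|Z|\le\varepsilon\}$ when $\sigma\le|\mu|$, and $\{|Z|\ge2\}$ otherwise. Therefore
$$c\,p(2t+1)\le P(|\mu|>t)\le C\varepsilon^{-1}p((1-\varepsilon)t)^2.$$
Put $t_{j+1}=1+2t_j/(1-2^{-j})$ for $j\ge1$. Then $t_j=O(2^j)$ and $p(t_{j+1})\le C2^jp(t_j)^2$. The numbers $\pi_j=C2^{j+1}p(t_j)$ satisfy $\pi_{j+1}\le\pi_j^2$, and $\pi_1\le1/2$ if $t_1$ is large. Hence $p(t)\le Ce^{-ct}$.

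In particular, the mean of $f$ is bounded. By (3.6), a frame at the mean lies in a fixed compact set of affine maps. We conclude that every $f\in\mathcal S$, written in a frame at its mean, satisfies
$$f(v)\ge c_s\quad(|v|\le s),\qquad \int e^{c|v|}f(v)\,dv\le C.\tag{3.7}$$

*Step 3: $\phi$ is concave.* Applying (3.7) to the tilts of $f$, we see that the domain of its Laplace transform $L$ is open. Hence every $m\in V$ is the mean of a tilt (Barndorff-Nielsen (1978), Theorems 8.2 and 9.2). Let $u$ be the Legendre transform of $\log L$. The function
$$I_m(v)=u(m+w(m)v)-u(m)-\langle\nabla u(m),w(m)v\rangle$$
is the Legendre transform of the cumulant function of this tilt, written in the frame at $m$. By (3.7),
$$I_m(v)\le C_s\quad(|v|\le s),\qquad I_m(v)\ge c|v|-C.\tag{3.8}$$

For any convex function $u$, put $B(m,t)=\{v:u(m+v)+u(m-v)\le2t\}$. If $(m',t')=(1-\varepsilon)(m,t)+\varepsilon(m'',t'')$ with $t''\ge u(m'')$, then convexity gives
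$$B(m',t')\supset(1-\varepsilon)B(m,t).\tag{3.9}$$

Suppose that $\varrho(e)>0$ for some $e$. By (3.2), we can choose the signs in $m_{j+1}=m_j\pm w(m_j)e$ so that
$$f(m_j)\ge f(m_0)e^{j\varrho(e)/2}.$$
Fix $\varepsilon\in(0,1)$ and take $s>\sup_mI_m(\pm e/\varepsilon)$. We apply (3.9) to $(m,t)=(m_j,u(m_j)+s)$ and $(m',t')=(m_{j+1},u(m_{j+1})+s)$. This is allowed, because $m''=m\pm w(m)e/\varepsilon$ and
$$t''=u(m)+s+\frac{u(m')-u(m)}{\varepsilon}\ge u(m)+s+\langle\nabla u(m),m''-m\rangle\ge u(m'').$$
By (3.8), the volume of $B(m,u(m)+s)$ is at most $C_s\delta(m)$. So $\delta(m_j)$ is bounded below by a positive multiple of $(1-\varepsilon)^{dj}$. For small $\varepsilon$, this contradicts $f\delta\le C$. Hence $\varrho\le0$, and (3.2) shows that $\phi$ is concave.

*Step 4: $\phi$ is quadratic.* We now take $u=-\phi$ in (3.9). Then
$$B(m,t)=w(m)R_{t-u(m)},\qquad R_s=\{\varrho\ge-2s\}.$$
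For $s>0$, the set $R_s$ has finite positive volume. Since $\varrho$ is concave and $\varrho(0)=0$, we have $R_s\subset R_{\lambda s}\subset\lambda R_s$ for $\lambda\ge1$.

Given $m,m'$ and $\varepsilon$, (3.9) applies with $t=t'=t''$ large. Comparing volumes and letting $t\to\infty$, we get $\delta(m')\ge(1-\varepsilon)^d\delta(m)$. Hence $\delta$ is constant. By (3.2), $2w(m)^*\phi''(m)w(m)=\varrho''(0)$, so $\det u''$ is constant.

The convex function $u$ is coercive, because $e^{-u}$ is integrable. The range of $\nabla u$ therefore has an interior point, and Sard's theorem shows that $\det u''\neq0$. By the Jörgens–Calabi–Pogorelov theorem, $f$ is Gaussian.

*Step 5: the general case.* Symmetrizing (3.2) in $v$, we can apply the above to the normalization of $\sqrt{fh}$. Thus $\phi+\psi$ is quadratic. For the inner product defined by minus its Hessian, all the maps $w(m)$ are orthogonal.

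Put $\chi=\phi-\psi$. By (3.2), $w(m)^*\nabla\chi(m)=\nabla\varrho(0)$, so $|\nabla\chi|$ is a constant $\kappa$. Suppose that $\kappa>0$. Since $\chi''\nabla\chi=0$, the gradient lines are complete straight lines. With $\nu=\nabla\chi(0)/\kappa$, we get
$$|\chi(x)-\chi(0)-\kappa t|\le\kappa|x-t\nu|\qquad(t\in\mathbb R).$$
Letting $t\to\pm\infty$ gives $\chi(x)=\chi(0)+\kappa\langle\nu,x\rangle$. So $\chi$ is affine in all cases, and the proposition is proved. $\square$

### 3.3 The lines contained in the support

**Proposition 3.6** *Let $(f,h)$ be regular. After an affine change of variables, $(f,h)$ is the product of a pair of Gaussian densities with equal covariances and of a pair*
$$\bar f(x)\,n(z;0,\Sigma(x)),\qquad \bar h(x)\,n(z;0,\Sigma(x)).$$
*Here $(\bar f,\bar h)$ is regular on a convex set $\bar A\ni0$ without lines, and $\Sigma$ is affine with $\Sigma(0)=I$. Moreover, at every point of $\bar A$ there is a frame $\bar a$, in the identity component $\bar{\mathcal F}$ of the frames of $(\bar f,\bar h)$, such that $\Sigma\circ\bar a=c\,\Sigma\, c^*$ for some invertible $c$.*

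**Proof** Write $V=\bar V\times N_0$ and $A=\bar A\times N_0$, where $\bar A$ contains no line. Then $R=\bar R\times N_0$ with $\bar R$ bounded. By (3.1), a frame at $m=(\bar m,\zeta)$ has the form
$$a(u,z)=(\bar a(u),\ \zeta+Ju+cz),\qquad \bar a(u)=\bar m+\bar wu.$$

Take $u=0$ in (3.2). For almost every $x$, the functions $f(x,\cdot)$ and $h(x,\cdot)$ are integrable, and their normalizations form a regular pair on $N_0$. By Proposition 3.5 and continuity, $\phi$ and $\psi$ are quadratic in $z$, with the same Hessian, for every $x$. By (3.2), these Hessians are congruent to each other, so they are all negative definite. Thus
$$f=\bar f(x)\,n(z;b(x),\Sigma(x)),\qquad h=\bar h(x)\,n(z;b'(x),\Sigma(x)),$$
where $\bar f,\bar h,b,b',\Sigma$ are smooth.

Let $x=\bar a(u)$ and $y=\bar a(-u)$. Exponentiating (3.2) and integrating over $z$, we get
$$\bar f(x)\bar h(y)\,n\big(2\zeta;\,b(x)+b'(y),\,\Sigma(x)+\Sigma(y)\big)=C(m)\,\bar r(u),\tag{3.10}$$
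where $\bar r$ is a fixed positive continuous function on $\bar R$.

Fix $x$ and $y$, and let $\zeta$ vary. The point $u$ may change, but by (3.1) its gauge with respect to $\bar R$ does not. So $\bar r(u)/\bar r(0)$ stays between two positive constants. The same is then true of the ratio of the Gaussian factor in (3.10) to its value for $x=y=\bar m$. Two Gaussian densities with such a ratio are equal.

It follows that $b(x)+b'(y)$ and $\Sigma(x)+\Sigma(y)$ depend only on $x+y$. Hence $\Sigma$ is affine, and $b,b'$ are affine with the same linear part. By (3.10), $(\bar f,\bar h)$ is regular and the maps $\bar a$ are frames for it. After a shear, $b=\beta$ and $b'=-\beta$ are constant.

Fix a basis $(e_i)$ of $\bar V$. We choose the origin $x_0\in\bar A$ so that none of the polynomials $t\mapsto\det\Sigma(x_0+te_i)$ has two opposite real roots. For each $i$, this excludes only finitely many points on each line parallel to $e_i$. After a linear change in $N_0$, we have $\Sigma=I+\Lambda$ with $\Lambda$ linear, and no $\Lambda(e_i)$ has two opposite non-zero eigenvalues.

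Let $a\in\mathcal F$. Differentiating (3.2) twice in $z$, we get
$$c^*\big[\Sigma(\bar a(u))^{-1}+\Sigma(\bar a(-u))^{-1}\big]c=\Sigma(u)^{-1}+\Sigma(-u)^{-1}.$$
For $u=0$, this gives $\Sigma(\bar m)=cc^*$. We may thus write $\Sigma\circ\bar a=c(I+\Lambda_a)c^*$ with $\Lambda_a$ linear and symmetric, and the identity becomes
$$\Lambda_a(u)^2=\Lambda(u)^2.$$
The eigenvalues of $\Lambda_a(e_i)$ are continuous on the connected set $\mathcal F$ and lie in a finite set. They are therefore those of $\Lambda(e_i)$. Squaring is injective on this spectrum, so $\Lambda_a(e_i)=\Lambda(e_i)$. Hence $\Sigma\circ\bar a=c\Sigma c^*$. Also $\bar a\in\bar{\mathcal F}$, by connectedness.

It remains to deal with $\beta$. Differentiating (3.2) once in $z$ at the origin gives $c^*\Sigma(\bar m)^{-1}\beta=\beta$, that is, $c\beta=\beta$. Thus $\langle\Sigma(x)^{-1}\beta,\beta\rangle$ is constant. Its second derivative at $0$ in the direction $u$ is $2|\Lambda(u)\beta|^2$, so $\Sigma(x)\beta=\beta$ and $c^*\beta=\beta$. The subspace $\mathbb R\beta$ splits off as the Gaussian factor, and we restrict $\Sigma$ and $c$ to $N=\beta^\perp$. $\square$

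### 3.4 Supports without lines

The sets $A\cap(2m-A)$ are the regions of Macbeath (1952). The next proposition uses only their geometry.

**Proposition 3.7** *Let $A\ni0$ be open and convex without lines. Let $\mathcal F$ be a family of affine maps which contains the identity and satisfies (3.1) and (3.3). Then, in suitable linear coordinates,*
$$A=\Omega\times I_1\times\dots\times I_l,$$
*where the $I_j$ are bounded intervals. Every $a\in\mathcal F$ is a product $a_\Omega\times a_1\times\dots\times a_l$ with $a_\Omega\in\mathrm{Aut}(\Omega)$. In particular, $\Omega$ is a homogeneous domain. Furthermore, some non-zero polynomial $\Pi$ vanishes on $\partial\Omega$ and is preserved up to a factor by every $a_\Omega$.*

**Proof** *Step 1: the boundary is locally algebraic.* Fix $a_0\in\mathcal F$ at $m$. We apply Lemma 3.3 to the affine group and the function $\mathbf 1_A$ on $O=2m-A$. As $O$ meets $A$, the constants in the definition of $\mathfrak g$ are zero. Take $O_1$ containing the supports of the $\chi_i$.

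Let $a\in\mathcal F$ be a frame at $m'$, close to $a_0$. The map $b=aa_0^{-1}$ sends $A\cap O$ onto $A\cap(2m'-A)$, and $b(O_1)\subset2m'-A$. Hence $\mathbf 1_A\circ b=\mathbf 1_A$ on $O_1$. Lemma 3.3 now gives $\zeta=0$, so $b\in\exp\mathfrak g$.

Since $b(m)=m'$, the orbit of $m$ under the group generated by $\mathfrak g$ contains a neighbourhood of $m$. There are thus $\xi_1,\dots,\xi_d\in\mathfrak g$ such that $\det(\xi_1(x),\dots,\xi_d(x))$ is a non-zero polynomial. Near a point of $O$ where it does not vanish, $\nabla\mathbf 1_A=0$. So this polynomial vanishes on $\partial A\cap O$.

The open sets $2m-A$ cover $\partial A$, which is therefore locally contained in algebraic hypersurfaces. The same holds for the compact set $\partial R$.

*Step 2: walls.* Let $B$ be $A$ or $R$. We call $x\in\partial B$ *ordinary* if, near $x$, the boundary coincides with the zero set of an irreducible real polynomial $P$ such that $\nabla P(x)\ne0$. This polynomial is unique up to a factor, and we call it a *wall* of $B$.

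The singular zeros of a square-free polynomial form a set of dimension at most $d-2$. By Step 1 and invariance of domain, the ordinary points are dense in $\partial B$. Hence $\overline B$ is the intersection of its supporting half-spaces at ordinary points. The set $A$ has countably many walls, and $R$ has finitely many. A wall of degree one is *paired* if $A$ has two walls parallel to it.

Let $P$ be a wall of $R$, and let $\omega$ be a small open piece of $\partial R$ around a corresponding ordinary point. For a frame $a$ at $m$, put
$$P_a=P\circ a^{-1},\qquad P_a^-(x)=P_a(2m-x).$$
We have $a(\omega)\subset\partial A\cup(2m-\partial A)$. So at least one of $P_a,P_a^-$ is a wall of $A$. Unless both are walls, exactly one of the two closed conditions
$$a(\omega)\subset\partial A,\qquad a(\omega)\subset2m-\partial A\tag{3.11}$$
holds.

Suppose that $P$ has degree one. The direction of $P_a$ is continuous in $a$ and ranges in a countable set, so it is constant on $\mathcal F$. If $P$ is not paired, the distinct parallel hyperplanes defined by $P_a$ and $P_a^-$ cannot both be walls. By connectedness, the same condition in (3.11) then holds on all of $\mathcal F$.

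Suppose that $P$ has higher degree. The translations preserving a wall of degree at least two form a subspace of codimension at least two. Indeed, an irreducible polynomial in one variable with a real zero has degree one. Therefore the points $m$ for which both $P_a$ and $P_a^-$ are walls lie in a countable union $\mathcal Z$ of affine subspaces of codimension at least two. The set $A\setminus\mathcal Z$ is connected and dense, and by (3.3) so is the part of $\mathcal F$ above it. Again, one of the conditions in (3.11) holds on all of $\mathcal F$.

Now let $x$ be an ordinary point of $\partial A$. Choose $m\in A$ with $x\in2m-A$, and $a\in\mathcal F$ at $m$. Then $a^{-1}(x)$ is an ordinary point of $\partial R$, with some wall $P$, and the wall of $A$ at $x$ is $P_a$. The second condition in (3.11) fails for $a$. If $P$ is not paired, the first therefore holds on all of $\mathcal F$. Then $P_{a'}$ is a wall of $A$ for every $a'\in\mathcal F$, and by countability it is constant up to a factor. We have proved the following two facts.

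- Every unpaired wall of $A$ is a wall of $R$, and is preserved up to a factor by $\mathcal F$.
- Every paired wall of $A$ is parallel to a wall of $R$, and its direction is preserved by $\mathcal F$.

*Step 3: the paired walls split off.* Let $\ell_1,\dots,\ell_l$ be linear forms giving the directions of the paired walls, and let $\ell$ be one of them. Take $x$ in the relative interior $\Phi$ of a corresponding facet of $A$, and take a vector $z$ pointing out of $A$ at $x$. Put $m_\varepsilon=x-\varepsilon z$.

Stretch $(A-m_\varepsilon)\cap(m_\varepsilon-A)$ by the linear map which fixes $\ker\ell$ and sends $z$ to $z/\varepsilon$. As $\varepsilon\to0$, these convex sets tend to the bounded cylinder
$$\big((\Phi-x)\cap(x-\Phi)\big)+(-1,1)z.$$
Each of them is the image of $R$ under a linear map preserving $\ker\ell$. These maps have an invertible limit point, so $R$ is itself a cylinder with base in $\ker\ell$.

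We obtain vectors $z_j$, with $\ell_j(z_j)=1$, such that every wall of $R$ not parallel to $\ker\ell_j$ is invariant under translation along $z_j$. By Step 2, the same is true of the walls of $A$. In particular, $\ell_i(z_j)=0$ for $i\ne j$. Put $E=\bigcap_j\ker\ell_j$. The description of $\overline A$ by supporting half-spaces gives $A=\Omega\times I_1\times\dots\times I_l$ in $E\oplus\bigoplus_j\mathbb Rz_j$.

The linear part $w$ of $a\in\mathcal F$ preserves each $\ker\ell_j$. The unpaired walls are invariant under translation along $wz_j$, hence along its component in $E$. This component is zero, because $\Omega$ contains no line. Thus $a$ is a product, as stated.

*Step 4: homogeneity.* Let $\Pi$ be the product of the finitely many unpaired walls of $A$, regarded as a polynomial on $E$. It vanishes on $\partial\Omega$. The maps $a_\Omega$ form a connected family which contains the identity and preserves $\{\Pi\ne0\}$. They therefore preserve each component of this set. Since $\Omega$ is the interior of the closure of a union of such components, they preserve $\Omega$. $\square$

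### 3.5 Generalized powers

We need the smooth case of the Olkin–Baker equation, for which see Ger, Misiewicz and Wesołowski (2013).

**Lemma 3.8** *Let $0<b\le\infty$. Suppose that smooth functions satisfy*
$$\phi(x)+\psi(y)=\gamma(x+y)+\beta\big(x/(x+y)\big)\qquad(x,y>0,\ x+y<b).$$
*Then, up to additive constants, $\phi(x)=\alpha\log x-qx$ and $\psi(x)=\alpha'\log x-qx$ on $(0,b)$. The numbers $\alpha$ and $\alpha'$ are determined by $\beta$.*

**Proof** Apply $(\partial_x-\partial_y)(x\partial_x+y\partial_y)$. We get $(x\phi'(x))'=(y\psi'(y))'$, so both sides equal a constant $-q$. Integration gives $\phi$ and $\psi$, and then $\beta(s)=\alpha\log s+\alpha'\log(1-s)$ up to a constant. $\square$

**Proposition 3.9** *Let $(f,h)$ be regular on a set $A$ without lines, written as in Proposition 3.7. Then, for $p\in\Omega$ and $\tau\in\prod_j I_j$,*
$$f(p,\tau)=\Delta(p)e^{-\langle\theta,p\rangle-\langle\theta',\tau\rangle},\qquad h(p,\tau)=\Delta'(p)e^{-\langle\theta,p\rangle-\langle\theta',\tau\rangle},$$
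*where $\Delta$ and $\Delta'$ are preserved up to a factor by $a_\Omega$ for every $a\in\mathcal F$.*

**Proof** *Step 1: the intervals.* Restrict (3.2) to the $j$-th axis. Identify $I_j$ with $(0,b)$, and let $m_j<b/2$. Lemma 3.8 shows that, as a function of $\tau_j$, $\phi$ is an affine function plus a multiple of $\log\tau_j$. Starting from the other endpoint, it is an affine function plus a multiple of $\log(b-\tau_j)$. So $\phi$ is affine in $\tau_j$, and so is $\psi$. In particular, both extend continuously to the endpoints of $I_j$, jointly with the other variables.

Let $m$ tend to an endpoint along the $j$-th axis. The slope of $a_j$ tends to zero. The other components of $a$ fix the origin and preserve bounded sets, so they converge along a subsequence. Passing to the limit in (3.2), we find that $\varrho$ does not depend on $v_j$.

Differentiating (3.2), we get $\partial_j\phi(x)=\partial_j\psi(y)$ for all $x,y\in A$. This splits off the factor $e^{-\langle\theta',\tau\rangle}$. We may now assume that $A=\Omega$, of positive dimension.

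*Step 2: the densities along rays.* Use the realization (V1), and label its points by $[x,\eta]$, where $\eta=y-Q(x)\in C$. The recession cone of $\overline\Omega$ is $\{0\}\times\overline C$. Every automorphism therefore permutes the fibres $\{x\}\times(Q(x)+C)$ and their vertices, and has the form
$$a[x,\eta]=[a'x,L_a\eta],$$
with $a'$ affine and $L_a$ linear. The translations of $x$ at fixed $\eta$ are automorphisms, and so are the dilations $d_t[x,\eta]=[\sqrt t\,x,t\eta]$.

We may thus assume that our former origin is $o=[0,e]$. Write $p'=2o-p$ for the affine reflection in $o$. Equation (3.2) becomes
$$\phi(ap)+\psi(ap')=\phi(p)+\psi(p')+c(a)\qquad(a\in\mathcal F,\ p,p'\in\Omega).\tag{3.12}$$

Take $p=[0,2se]$ with $0<s<1$. If $a(o)=[x,\eta]$, then $ap=[x,2s\eta]$ and $ap'=[x,2(1-s)\eta]$. So Lemma 3.8 applies on every ray $t\mapsto[x,t\eta]$, always with the same $\beta$. Consequently $\phi=\phi_0-q$ and $\psi=\psi_0-q$, where
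$$q[x,t\eta]=t\,q[x,\eta],\quad \phi_0[x,t\eta]=\phi_0[x,\eta]+\alpha\log t,\quad \psi_0[x,t\eta]=\psi_0[x,\eta]+\alpha'\log t.$$
These functions are smooth, since $q[x,\eta]=\phi[x,\eta]-\phi[x,2\eta]+\alpha\log2$.

*Step 3: passage to the vertices.* The second limit below adapts an argument used by Kołodziejek (2016) at the vertex of a symmetric cone.

A frame in $\mathcal F$ at $d_to$ has the form $d_t\kappa_t$, with $\kappa_t$ in the compact stabilizer of $o$. Let $\kappa_t\to\kappa$ along a sequence $t\to0$. We have
$$\phi(d_t[x,\eta])-\alpha\log t\to\phi_0[0,\eta]$$
locally uniformly, and similarly for $\psi$. Put $\phi_*[x,\eta]=\phi_0[0,L_\kappa\eta]$ and $\psi_*[x,\eta]=\psi_0[0,L_\kappa\eta]$. These functions depend only on $\eta$. The limit of (3.12) shows that $\phi(p)+\psi(p')$ and $\phi_*(p)+\psi_*(p')$ differ by a constant. Hence, for every $a\in\mathcal F$,
$$\phi(ap)-\phi_*(p)=\psi_*(p')-\psi(ap')+c'(a).\tag{3.13}$$

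Take $x$ so small that the reflection of the vertex $[x,0]$ belongs to $\Omega$. Put $p=[x,t\eta]$ in (3.13), and let $t\to0$. The right side has a limit which does not depend on $\eta$. The left side tends to $\phi_0[a'x,L_a\eta]-\phi_*(\eta)$.

Thus, for all $x'$ near $a'0$, the function $\phi_0[x',\cdot]$ equals $\phi_*\circ L_a^{-1}$ modulo constants. Since $a'0$ is an arbitrary point of $E_0$, the class of $\phi_0[x',\cdot]$ modulo constants is locally constant, hence constant. Comparing with the identity frame, we see that $\phi_*\circ a-\phi_*$ is constant for every $a\in\mathcal F$. By symmetry, so is $\psi_*\circ a-\psi_*$.

Now (3.13) says that $(\phi-\phi_*)(p_1)+(\psi-\psi_*)(p_2)$ depends only on $p_1+p_2$, for $p_1,p_2\in\Omega$. The two differences are therefore affine with the same linear part $-\theta$. We take for $\Delta$ and $\Delta'$ suitable multiples of $e^{\phi_*}$ and $e^{\psi_*}$. $\square$

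### 3.6 Proof of Theorem 3.1

$(\Leftarrow)$ Products and affine images of regular pairs are regular. By Proposition 3.4, it suffices to treat the three factors separately. For the Gaussian factor, the translations are frames. For the cube, we take $\varrho=0$ and $w=\mathrm{diag}(1-|m_j|)$.

For the normal-Riesz factor, fix $o\in\Omega$ and let $m=(m_1,m_2)\in\Omega\times N$. Choose $t\in T$ with $to=m_1$, and $c$ with $\Sigma\circ t=c\Sigma c^*$. Put $\eta=\Sigma(m_1)^{-1}m_2$. The map
$$b(x,z)=(tx,\ cz+\Sigma(tx)\eta)$$
is an affine automorphism of $\Omega\times N$ which sends $(o,0)$ to $m$. It changes $\langle\Sigma(x)^{-1}z,z\rangle$ by the affine function
$$2\langle\eta,cz\rangle+\langle\Sigma(tx)\eta,\eta\rangle,$$
and it multiplies $\Delta$, $\Delta'$ and $\det\Sigma$ by constants. Hence $\phi\circ b-\phi$ and $\psi\circ b-\psi$ are affine with the same linear part. It follows that the maps $v\mapsto b((o,0)+v)$ satisfy (3.1) and (3.2) with a common $R$ and $\varrho$.

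$(\Rightarrow)$ By Proposition 3.4, the pair of densities is regular. We apply Proposition 3.6, and then Propositions 3.7 and 3.9 to $(\bar f,\bar h)$. It remains to show that $\Sigma$ does not depend on $\tau$, and to find the group $T$.

Consider the frames $\bar a$ given by Proposition 3.6 at the points of the $j$-th axis. They preserve this axis, and they preserve the polynomial $t\mapsto\det\Sigma(tz_j)$ up to a factor. As $m_j$ approaches an endpoint of $I_j$, the map $a_j$ becomes a strict contraction whose fixed point approaches that endpoint. A non-empty finite set of complex numbers cannot be invariant under two such contractions with different fixed points. So the polynomial has no root. All the eigenvalues of the symmetric operator $\Sigma(z_j)-I$ are then zero, and $\Sigma$ does not depend on $\tau_j$.

The automorphisms of $\Omega$ which preserve $\Delta$ and $\Delta'$ up to factors form a closed transitive group. Its vector fields $\xi$ are affine and span every tangent space, and $\xi\log\Delta$ and $\xi\log\Delta'$ are constants. By Cramer's rule, the forms $d\log\Delta$ and $d\log\Delta'$ are rational.

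Let $H$ be the group of pairs $(a,c)$, with $a$ an invertible affine map of $E$ and $c\in GL(N)$, such that:

- $a$ preserves the two rational forms;
- $a$ preserves $\Pi$ up to a factor;
- $\Sigma\circ a=c\Sigma c^*$.

This is a real algebraic group. By Propositions 3.6, 3.7 and 3.9, one of its orbits contains $\Omega$. Its identity component $H^0$ preserves $\Omega$, by the argument of Step 4 of Proposition 3.7. The orbits of $H^0$ in $\Omega$ are open, so $H^0$ is transitive on $\Omega$.

By (V2), $H^0=T_1K$ with $T_1$ connected triangular and $K$ compact. Averaging an orbit gives a fixed point of $K$ in $\Omega$. Hence the image $T$ of $T_1$ in $\mathrm{Aut}(\Omega)$ is transitive. An element of $T$ which fixes a point belongs to a compact group and has positive eigenvalues, so it is the identity. Thus $T$ is simply transitive, $\Delta$ and $\Delta'$ are generalized powers for $T$, and $\Sigma$ is a covariance map for $T$. Rescaling the intervals gives ii). $\square$

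## 4 Consequences

We first read off from Theorem 3.1 how the support decides between the classical conclusions.

**Corollary 4.1** *Let $X$ and $Y$ be independent with overlapping densities, and suppose that condition i) of Theorem 3.1 holds. Then they have the same support, which is convex. Let $A$ be its interior.*

*i) If $A=V$, then $X$ and $Y$ are Gaussian with the same covariance.*

*ii) If $A$ is a cone without lines, then this cone is homogeneous, and $X$ and $Y$ have Riesz distributions with the same triangular group and the same $\theta$.*

*iii) If $A$ is bounded, then it is a parallelotope, and $X$ and $Y$ have the same truncated exponential distribution, possibly uniform.*

**Proof** The set $A$ is an affine image of $\Omega\times N\times\mathbb R^k\times(-1,1)^l$. By (V1), $\Omega$ is unbounded unless it is a point. An open cone carries no bounded non-constant affine function, so $l=0$ in case ii). The three assertions follow. $\square$

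For a division algorithm, with $g(s)s=e$, we have
$$g(X+Y)(X-Y)=2g(X+Y)X-e.$$
So part ii) shows that, for densities which are positive on the cone, no measurable division algorithm leads outside the Riesz distributions. This answers the question of Kołodziejek (2016) recalled in the introduction.

**Example 4.1** On the line, the solutions with overlapping densities are, up to a common affine map, of three kinds: two Gaussian laws with equal variances, two gamma laws with equal scales, and two copies of a truncated exponential law. In the plane, one obtains the products of these pairs and exactly two further types. They are the laws of $(Z,\Gamma+Z^2/2)$ and of $(\Gamma,\sqrt\Gamma Z)$ from Example 2.1, where the shape of $\Gamma$ may differ between $X$ and $Y$.

The geometric part of the proof can be stated on its own. Rogers and Shephard (1957) and Gruber (1970) studied the convex bodies whose intersections with their translates are homothetic, respectively affinely equivalent, to the body. The next result is a counterpart for reflections, and it allows unbounded sets.

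**Corollary 4.2** *Let $A$ be an open convex set without lines. The sets $A\cap(2m-A)$, $m\in A$, are all affinely equivalent if and only if $A$ is affinely equivalent to the product of a homogeneous domain and a cube, either of which may be a point.*

**Proof** $(\Leftarrow)$ The property is clear for a homogeneous domain and for an interval, and it passes to products.

$(\Rightarrow)$ The sets $(A-m)\cap(m-A)$ are bounded and symmetric, so they are linearly equivalent. Lemma 3.2, applied to their uniform distributions, gives a family $\mathcal F$ satisfying (3.1) and (3.3). We conclude by Proposition 3.7. $\square$

**Remark 4.1** The existence of densities cannot simply be removed from Theorem 3.1. Let $X$ and $Y$ be independent copies of $(W,W^2)$, where $W$ is any real variable without atoms. Then $X+Y$ determines $X-Y$ up to its sign, and this sign is independent of $X+Y$. So condition i) holds whatever the law of $W$. The overlap assumption was used only once, to obtain $0\in R$ in Proposition 3.4. We do not know whether it follows from condition i) and the existence of densities.
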